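# A SHORT PROOF OF THE MINIMAX RISK OF COMMUNITY EXTRACTION UNDER STOCHASTIC BLOCK MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Community extraction separates a densely connected group of nodes from a loosely connected background. Yuan, Liu, Li and Ma (2025) identified its asymptotic minimax risk under a stochastic block model and showed how to reach it in polynomial time. Their route passes through low rank approximation and $K$-means clustering, and divides into several parameter regimes. In this paper we give a short, elementary proof that covers all regimes at once. The initial labels are read off the degrees. Since an edge affects only two degrees, the Cauchy–Schwarz inequality controls the exponential moment of the number of initial errors, and this is all that the refinement needs. The lower bound follows from one change of measure. The side conditions of the original minimax theorem are removed, and the estimator runs in linear time. We also derive the guarantees for the original algorithms from the same refinement inequality.

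*Key words and phrases:* background nodes, Chernoff information, community extraction, degree thresholding, minimax risk.

## 1. Introduction

Many networks contain a tightly knit group together with nodes that belong to no group. Recovering the group is called community extraction (Zhao et al., 2011). In the basic model, two community nodes are joined with probability $p$, every other pair is joined with probability $q<p$, and the community and the background each contain at least about $\beta n$ of the $n$ nodes. The main theoretical result of Yuan et al. (2025), their Theorems 1–2 and Corollary 1, is that the minimax misclassification rate is
$$\exp\{-(1+o(1))\beta nI\},$$
where $I$ is the Chernoff information between $\mathrm{Bern}(p)$ and $\mathrm{Bern}(q)$, and that a polynomial-time estimator reaches it.

There are two established routes to upper bounds of this kind. Zhang and Zhou (2016) analyze a penalized likelihood over all labelings, which gives no efficient algorithm. Gao et al. (2017, 2018), Zhou and Li (2018) and Yuan et al. (2025) refine a spectral estimator, which requires random matrix bounds and an analysis of the clustering step. On the second route the failure probability of the initialization is added to the risk. Zhou (2026) and Liu et al. (2026) make this term negligible by constructing highly reliable spectral initializations. They treat general block models, with comparable group sizes and comparable edge probabilities.

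In the extraction model, however, the degrees are already informative. Degree thresholding goes back at least to Kučera (1995). The work closest to ours is Hajek et al. (2018, Appendix A), building on Hajek et al. (2017). For a known community size and bounded $p/q$, they obtain weak recovery from degrees under essentially Assumption 1 below, and exact recovery after a vote. We borrow this design, combine it with the leave-one-out device of Gao et al. (2017), and show that it yields the minimax risk with very little work.

The simplification has three sources. First, using degrees removes the matrix concentration, the low rank perturbation and the clustering analysis. Second, we average over the initial errors instead of conditioning on their being few. The average is controlled by the simplest case of the inequality of Finner (1992), familiar from tail bounds for read-$k$ families (Gavinsky et al., 2015), which we prove in a few lines. No failure probability appears, so there is no case distinction at $\beta nI=\log n$. Finally, our lower bound uses the reduction to one node of Zhang and Zhou (2016) and the tilting argument of Shannon et al. (1967), but it estimates only the error made on a community node. For that error, a single variance bound holds for every value of $p/q$.

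Section 2 describes the algorithms, Section 3 states the results, and Section 4 concludes. The proofs are in the Supplementary Material below, where Section S1 alone is the complete proof of the minimax theorem.

## 2. Algorithms for community extraction

### 2.1 Notation and model

Write $[n]=\{1,\dots,n\}$, and let $\triangle$ denote symmetric difference. We identify a label vector with its set $S\subseteq[n]$ of community nodes. Under $\mathbb P_S$, the adjacency matrix $A$ is symmetric with zero diagonal, and its entries above the diagonal are independent, with
$$A_{ij}\sim\mathrm{Bern}(p)\ \text{ if } i,j\in S,\qquad A_{ij}\sim\mathrm{Bern}(q)\ \text{ otherwise}.$$
Let $d_j$ be the degree of node $j$, let $A_{-i}$ be $A$ without row and column $i$, and let $S_i=S\setminus\{i\}$. The log likelihood ratio of one entry is the increasing affine function
$$w(x)=x\log\frac pq+(1-x)\log\frac{1-p}{1-q}.$$
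Throughout, $m=\lfloor\beta n\rfloor-1$.

### 2.2 Refinement algorithm

The following rule is the estimator $\hat c_{p,q}$ of Yuan et al. (2025).

**Algorithm 1. (Refinement)**

**Input:** *The matrix $A$, the values $p,q$ and an initialization algorithm.*

**Output:** *An estimator $\hat S$ of $S$.*

1. *For each $i$, apply the initialization to $A_{-i}$ to get an estimate $T_i\subseteq[n]\setminus\{i\}$ of $S_i$.*
2. *Compute $L_i=\sum_{j\in T_i}w(A_{ij})$ and return $\hat S=\{i:L_i>0\}$.*

### 2.3 Initialization algorithm

**Algorithm 2. (DEG)**

**Input:** *The matrix $A_{-i}$ and the values $p,q,\beta$.*

**Output:** *The set $T_i=\{j\ne i:d_j-A_{ij}>h\}$, where $h=(n-2)q+(m-2)(p-q)/2$.*

Here $d_j-A_{ij}$ is the degree of $j$ in $A_{-i}$. The set $T_i$ differs from $\{j:d_j>h\}$ only at $i$ and its neighbors. Hence, once the degrees and the size of that set are known, $L_i$ takes $O(1+d_i)$ operations. The whole estimator is therefore computed in time linear in the number of nodes and edges.

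## 3. Theoretical guarantees

### 3.1 Parameter space and loss function

We keep the setting of Yuan et al. (2025). The parameters may depend on $n$, and satisfy
$$0<q<p<1-\epsilon_0,\qquad 0<\beta\le1/2,\qquad \beta n\to\infty,\qquad np\to\infty$$
for a constant $\epsilon_0>0$. Their parameter space fixes $p,q,\beta$. In our notation, the space and the loss are
$$\Theta_n=\{S\subseteq[n]:m\le|S|\le n-m\},\qquad \ell(S,\hat S)=|S\triangle\hat S|/n.$$
All asymptotic estimates below are uniform in $S\in\Theta_n$ and $i\in[n]$.

The function $\phi(u)=q^up^{1-u}+(1-q)^u(1-p)^{1-u}$ is strictly convex with $\phi(0)=\phi(1)=1$, so it has a unique minimizer $t\in(0,1)$. Put
$$I=-\log\phi(t),\qquad \chi=\frac{(p-q)^2}{p(1-p)}.$$
Thus $t$ and $I$ are the quantities $t^*$ and $I_{t^*}(p,q)$ of that paper.

### 3.2 Asymptotic minimax risk

We need only the basic assumption of Yuan et al. (2025).

**Assumption 1.** *$\beta^2nI/\log(1/\beta)\to\infty$.*

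Let $N_i=|T_i\triangle S_i|$ be the number of initial errors. Let $\sigma_i=1$ for $i\in S$ and $\sigma_i=-1$ otherwise, so that an error at node $i$ implies $\sigma_iL_i\le0$.

**Proposition 1.** *For any initialization and any $x\ge0$,*
$$\mathbb P_S(\sigma_iL_i\le x\mid A_{-i},T_i)\le\exp(x-I|S_i|+\chi N_i).$$

Each initial error thus costs at most a factor $e^{\chi}$. Averaging this cost gives the upper bound.

**Theorem 1.** *Under Assumption 1, Algorithm 1 initialized by DEG satisfies*
$$\sup_{S\in\Theta_n}\mathbb E_S\,\ell(S,\hat S)\le\exp\{-(1-o(1))\beta nI\}.$$

The lower bound holds under a weaker assumption.

**Theorem 2.** *If $\beta nI/\log(1/\beta)\to\infty$, then*
$$\inf_{\hat S}\sup_{S\in\Theta_n}\mathbb E_S\,\ell(S,\hat S)\ge\exp\{-(1+o(1))\beta nI\}.$$

Together, the two theorems give the main result.

**Corollary 1.** *Under Assumption 1,*
$$\inf_{\hat S}\sup_{S\in\Theta_n}\mathbb E_S\,\ell(S,\hat S)=\exp\{-(1+o(1))\beta nI\},$$
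*and a linear-time estimator attains this rate.*

**Remark 1.** Corollary 1 of Yuan et al. (2025) requires one further condition when $p/q\to1$ and three when $p/q\to\infty$. None is needed here. Also, when $\lim\beta nI/\log n>1$, their Theorem 1 states the upper bound $n^{-(1+C)}$. Theorem 1 above keeps the exact exponent in this range.

### 3.3 Guarantee for RACEn

This subsection and the next are not used for Corollary 1. They show that Proposition 1 also covers the particular algorithms of Yuan et al. (2025), starting from their requirement on the initialization.

**Condition 1.** *For a sequence $\gamma_n>0$ and a constant $C_0>0$, we have $\mathbb P_S(N_i>\gamma_nn)\le n^{-(1+C_0)}$ for all $S\in\Theta_n$ and $i\in[n]$.*

Their algorithm RACEn is Algorithm 1 with $p,q$ replaced at node $i$ by $\hat p_i,\hat q_i$. These are the edge densities of $A_{-i}$ over the pairs inside $T_i$ and over all remaining pairs. Ties may be broken arbitrarily. Call the output $\check S$.

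**Theorem 3.** *Suppose that $\beta nI\to\infty$, $\beta n^2q\to\infty$, and Condition 1 holds with $\gamma_n=o\{\beta q(p-q)/p\}$. Then, for some $\eta\to0$,*
$$\sup_{S\in\Theta_n}\mathbb P_S\big[\ell(S,\check S)\ge\exp\{-(1+\eta)\beta nI\}\big]\to0.$$

**Remark 2.** Our requirement on $\gamma_n$ follows from that of their Theorem 3, both for $p\asymp q$ and for $p\gg q$. Their condition $\beta n(p-q)^4/p\to\infty$ is not needed.

The condition $\beta n^2q\to\infty$ is automatic when $p\asymp q$. It is not stated in their theorem for $p\gg q$, but it only excludes cases in which RACEn takes the logarithm of zero. Indeed, if $\beta n^2q$ is bounded along a subsequence, then $\gamma_nn<1$ eventually along it, and for $|S|=n-m$ we have $\hat q_i=0$ with probability bounded away from zero.

The convention $\log0=-\infty$ does not rescue the statement. Take $p=1/2$, $q=n^{-2}$ and $\beta=1/4$. By Section S1.2, DEG gives $T_i=S_i$ for all $i$ except with exponentially small probability. With probability bounded away from zero, exactly one edge is not inside $S$, and it joins a background node $i$ to $S$. Then $\hat q_i=0$ and $i$ is misclassified. The loss is at least $1/n$, although $\beta nI\asymp n$.

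### 3.4 Guarantee for the low rank initialization

The initialization INIT of Yuan et al. (2025) acts on $B=A_{-i}$ as follows. It forms $B^\tau$ by zeroing the rows and columns whose sums exceed $\tau=C_1(np+1)$, for a sufficiently large constant $C_1$. It then applies $(1+\xi)$-approximate 2-means, with $\xi$ fixed, to the rows of the best rank-two approximation of $B^\tau$. The cluster with the larger edge density in $B^\tau$ is $T_i$.

**Theorem 4.** *If Condition 1 holds with $\gamma_n=o(\beta)$, then Algorithm 1 satisfies*
$$\sup_{S\in\Theta_n}\mathbb E_S\,\ell(S,\hat S)\le\exp\{-(1-o(1))\beta nI\}+n^{-(1+C_0)}.$$
*Under Assumption 1, INIT satisfies Condition 1 with $\gamma_n=o(\beta)$.*

The right side is $\exp\{-(1-o(1))\beta nI\}$ if $\lim\beta nI/\log n\le1$. It is eventually at most $n^{-(1+C)}$, for some $C>0$, if the limit exceeds 1. Hence Theorem 4 contains their Proposition 1 and Theorem 1.

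## 4. Conclusion

The minimax risk of community extraction follows from a Chernoff bound for one node, an exponential moment bound for degree thresholding, and one change of measure. The argument does not distinguish between sparse and dense networks, or between small and large values of $p/q$. It does rely on community nodes having larger expected degrees than background nodes. Separating several communities with equal expected degrees would require a different initialization.

## Supplementary Material

### S1. Proof of the minimax theorem

Under $P_u$ and $E_u$, let $X,X_1,X_2,\dots$ be independent $\mathrm{Bern}(u)$ variables. Direct calculation gives
$$E_pe^{-tw(X)}=E_qe^{(1-t)w(X)}=e^{-I},\qquad E_qe^{-w(X)}=1+\chi.\tag{S1}$$
Jensen's inequality, applied to the powers $t$ and $t-1$ of $e^{-w(X)}$, yields
$$E_qe^{-tw(X)}\le(1+\chi)^t\le e^{\chi},\qquad e^{-I}\ge(1+\chi)^{t-1}\ge e^{-\chi}.\tag{S2}$$
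Moreover, $I\ge1-\phi(t)\ge1-\phi(1/2)\ge(\sqrt p-\sqrt q)^2/2\ge(p-q)^2/(8p)$. Since $p<1-\epsilon_0$, we conclude that
$$I\le\chi\le1/\epsilon_0,\qquad I\asymp\chi\asymp(p-q)^2/p.\tag{S3}$$

#### S1.1 Proof of Proposition 1

Row $i$ of $A$ is independent of $(A_{-i},T_i)$. Apply Markov's inequality to $e^{-tL_i}$ if $i\in S$, and to $e^{(1-t)L_i}$ if $i\notin S$. In both cases, by (S1) and (S2), each $j\in T_i\cap S$ contributes a factor $e^{-I}$ and each $j\in T_i\setminus S$ contributes at most $e^{\chi}$. The probability is therefore at most
$$\exp\big(x-I|T_i\cap S|+\chi|T_i\setminus S|\big).$$
Now use $|T_i\cap S|=|S_i|-|S_i\setminus T_i|$ and $I\le\chi$. ∎

#### S1.2 Proof of Theorem 1

By Proposition 1 with $x=0$, node $i$ is misclassified with probability at most $e^{-(m-1)I}\,\mathbb E_Se^{\chi N_i}$. Since $m\sim\beta n$, it suffices to show that $\mathbb E_Se^{\chi N_i}\le e^{o(\beta nI)}$.

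Put $s=(m-2)(p-q)/2\le np$. The degree of $j$ in $A_{-i}$ is a sum of independent Bernoulli variables, with variance at most $np$. Its mean is $h-s$ if $j\notin S$, and at least $h+s$ if $j\in S$. Bernstein's inequality gives
$$\mathbb P_S(j\in T_i\triangle S_i)\le\delta:=\exp\{-s^2/(3np)\}.$$
By (S3) and Assumption 1, $s^2/(np)\asymp\beta^2nI\gg\log(1/\beta)\ge\log2$. Hence $\delta=o(\beta)$.

Next, if each $f_j\ge0$ is a function of row $j$ of $A_{-i}$, then
$$\mathbb E_S\prod_{j\ne i}f_j\le\prod_{j\ne i}(\mathbb E_Sf_j^2)^{1/2}.\tag{S4}$$
To prove this case of Finner's inequality, note that the variable $A_{uv}$ enters only $f_u$ and $f_v$. Replace these two functions by their root mean squares over $A_{uv}$, with the other variables held fixed. The right side is unchanged, and by the Cauchy–Schwarz inequality the left side does not decrease. After this has been done for every pair $u<v$, all the functions are constants and the two sides agree.

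Take $f_j=e^{\chi}$ if $j\in T_i\triangle S_i$, and $f_j=1$ otherwise. By (S4) and (S3),
$$\mathbb E_Se^{\chi N_i}\le\{1+\delta(e^{2\chi}-1)\}^{n/2}\le e^{O(n\delta I)}=e^{o(\beta nI)}.\qquad∎$$

#### S1.3 Proof of Theorem 2

*Reduction to one node.* Let $\hat S$ be any estimator, with maximum risk $\rho$. Draw a uniform $m$-subset $U$ of $[n]$ and a uniform node $i\notin U$. Then $U'=U\cup\{i\}$ is a uniform $(m+1)$-subset, and given $U'$ the node $i$ is uniform in it. Both sets belong to $\Theta_n$. Averaging over $(U,i)$,
$$\mathbb E\big\{\mathbb P_U(i\in\hat S)+\mathbb P_{U'}(i\notin\hat S)\big\}\le\frac{n\rho}{n-m}+\frac{n\rho}{m+1}\le\frac{2n\rho}{m}.$$
For fixed $(U,i)$, we have $\log(d\mathbb P_{U'}/d\mathbb P_U)=\sum_{j\in U}w(A_{ij})$. On the event that this sum is nonpositive, $\mathbb P_U\ge\mathbb P_{U'}$ pointwise. So the two error probabilities add up to at least the $\mathbb P_{U'}$-probability of that event. With $L=\sum_{j=1}^mw(X_j)$, we get
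$$\rho\ge\frac m{2n}\,P_p(L\le0).\tag{S5}$$

*Change of measure.* Let $r=e^Iq^tp^{1-t}$, so that $1-r=e^I(1-q)^t(1-p)^{1-t}$. The log odds of $r$ lie strictly between those of $q$ and $p$, so $q<r<p$. For the laws of $(X_1,\dots,X_m)$,
$$dP_p/dP_r=e^{-mI+tL}.$$
The equation $\phi'(t)=0$ says that $E_rw(X)=w(r)=0$. Put $y=e^{t\{w(1)-w(0)\}}=p(1-r)/\{r(1-p)\}>1$. Since $\log y\le\sqrt y-1/\sqrt y$,
$$E_r(tL)^2=mr(1-r)\log^2y\le mr(1-r)\frac{(y-1)^2}{y}=\frac{m(p-r)^2}{p(1-p)}\le m\chi.\tag{S6}$$

The probability $P_r(L\le0)=P_r(\sum_{j\le m}X_j\le mr)$ is at least $2\kappa$ for some constant $\kappa>0$. Indeed, $1-r>\epsilon_0$. Along any subsequence with $mr\to\infty$, the probability tends to $1/2$ by the central limit theorem. Along any subsequence with $mr$ bounded, it is at least $(1-r)^m\ge e^{-mr/\epsilon_0}$, which is bounded away from zero.

By (S6) and Chebyshev's inequality, the event $\{-\sqrt{m\chi/\kappa}\le tL\le0\}$ then has $P_r$-probability at least $\kappa$. Changing measure on this event in (S5) gives
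$$\rho\ge\frac{\kappa m}{2n}\exp\Big(-mI-\sqrt{m\chi/\kappa}\Big).$$
Finally, $m\chi\asymp mI\sim\beta nI\to\infty$ and $\log(n/m)=o(\beta nI)$, by (S3) and the hypothesis. ∎

This completes the proof of Corollary 1.

### S2. Proofs for RACEn and INIT

#### S2.1 Proof of Theorem 3

*Accuracy of the estimated probabilities.* Put $\theta=(p-q)/p$. Define $\bar p_i,\bar q_i$ like $\hat p_i,\hat q_i$, with $S_i$ in place of $T_i$. Let $W$ be the sum of $A_{uv}-q$ over the $F\ge m(n-1)/2$ pairs not inside $S$, and let $W_i$ be the part of this sum involving node $i$. Each pair occurs in two of the $W_i$, so
$$\mathbb E_S\max_i(W-W_i)^2\le2\,\mathbb E_SW^2+2\sum_i\mathbb E_SW_i^2=6\,\mathbb E_SW^2\le6Fq.$$
Deleting a node removes fewer than $n=o(F)$ of these pairs. This bound, and the same argument for the pairs inside $S$, give
$$\max_i|\bar q_i-q|=O_P\big(\sqrt{q/(\beta n^2)}\big)=o_P(q\theta),\qquad\max_i|\bar p_i-p|=O_P(\sqrt p/m)=o_P(p\theta).$$
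Here we used $m^2p\theta^2\asymp m^2I\to\infty$ and $\beta n^2q\theta^2\to\infty$. The latter holds because $q\theta^2\asymp I$ when $q\ge p/2$, and $q\theta^2\ge q/4$ otherwise.

With probability at least $1-n^{-C_0}$, all $N_i\le\gamma_nn=o(m)$. In that case, replacing $S_i$ by $T_i$ moves at most $N_i|S_i\cup T_i|$ pairs between the two families of pairs. This is a fraction $O(\gamma_n/\beta)=o(q\theta)$ of either family, so each density changes by $o(q\theta)$. Hence there is a deterministic $\zeta\to0$ such that the events
$$G_i=\{N_i\le\gamma_nn,\ \ |\hat p_i/p-1|\le\zeta\theta,\ \ |\hat q_i/q-1|\le\zeta\theta\}$$
hold simultaneously with probability tending to one. Each $G_i$ is determined by $(A_{-i},T_i)$.

*Effect on the vote.* Work on $G_i$ with $n$ large, so that $0<\hat q_i<\hat p_i<1-\epsilon_0/2$. Let $\hat w$ be $w$ with $\hat p_i,\hat q_i$ in place of $p,q$. It is increasing, and $\hat w(\hat q_i)<0<\hat w(\hat p_i)$ by positivity of the Kullback–Leibler divergence. So its root $\hat r$ lies in $(\hat q_i,\hat p_i)$.

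RACEn compares the mean of $(A_{ij})_{j\in T_i}$ with $\hat r$. Since $w$ is increasing and affine, an error at $i$ implies
$$\sigma_iL_i\le|T_i|\,|w(\hat r)|.$$
Let $g(u)=\hat r\log u+(1-\hat r)\log(1-u)$. On the interval spanned by $p,q,\hat p_i,\hat q_i$, we have $ug'(u)=(\hat r-u)/(1-u)=O(p-q)$. Therefore
$$w(\hat r)=w(\hat r)-\hat w(\hat r)=\{g(p)-g(\hat p_i)\}-\{g(q)-g(\hat q_i)\}=O\{(p-q)\zeta\theta\}=o(I).$$
As $N_i=o(|S_i|)$, Proposition 1 applies with $x=o(I|S_i|)$. For some $\eta'\to0$, it gives
$$\mathbb P_S\big(\{i\in\check S\triangle S\}\cap G_i\big)\le e^{-(1-\eta')\beta nI}.$$
Take $\eta=-\eta'-(\beta nI)^{-1/2}$. By Markov's inequality, the probability in Theorem 3 is at most $\mathbb P_S(\bigcup_iG_i^c)+e^{-\sqrt{\beta nI}}\to0$. ∎

#### S2.2 Proof of Theorem 4

By Proposition 1 and Condition 1, each node is misclassified with probability at most $\exp\{-(m-1)I+\chi\gamma_nn\}+n^{-(1+C_0)}$. Since $\chi\gamma_nn=o(\beta nI)$, the first assertion follows.

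For INIT we use the standard argument of Lei and Rinaldo (2015) and Gao et al. (2018). It needs the following published bound, which is used nowhere else in this paper (Gao et al., 2017, Lemma 5 of the arXiv version; see also Chin et al., 2015).

> Let $M$ be a symmetric matrix of order $n-1$ with entries in $[0,1]$ and largest entry $p$. Let $B$ be an adjacency matrix with independent $\mathrm{Bern}(M_{uv})$ entries above the diagonal. If $\tau=C_1(np+1)$ for a sufficiently large constant $C_1$, then there is a constant $C$ such that $\|B^\tau-M\|_{\rm op}\le\varepsilon:=C\sqrt{np+1}$ with probability at least $1-n^{-2}$.

Take $M_{uv}=p$ for $u,v\in S_i$ and $M_{uv}=q$ otherwise, and work on this event. By (S3) and Assumption 1, $\varepsilon=o\{m(p-q)\}$.

Let $\tilde M$ be the best rank-two approximation of $B^\tau$. Since $M$ has rank at most two, $\tilde M-M$ has rank at most four and operator norm at most $2\varepsilon$. Thus $\|\tilde M-M\|_{\rm F}\le4\varepsilon$. Form $V$ by replacing each row of $\tilde M$ with its cluster mean. Since $M$ has only two distinct rows, $\|V-\tilde M\|_{\rm F}^2\le(1+\xi)\|M-\tilde M\|_{\rm F}^2$. Hence $\|V-M\|_{\rm F}=O(\varepsilon)$.

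The two distinct rows of $M$ are at distance at least $\Delta=\sqrt{m-1}\,(p-q)$. All but $O(\varepsilon^2/\Delta^2)=o(m)$ nodes $u$ satisfy $\|V_u-M_u\|_2<\Delta/2$. Both true groups contain such nodes, and two such nodes from different groups cannot share a cluster. So the two clusters agree with the two groups up to $o(m)$ nodes.

The mean off-diagonal entry of $M$ is then $p-o(p-q)$ on the cluster matching $S_i$, and $q+o(p-q)$ on the other. On either cluster $U$, the edge density of $B^\tau$ differs from this mean by at most $(\varepsilon+p)/(|U|-1)=o(p-q)$. INIT therefore selects the correct cluster, and $N_i=o(m)$. This is Condition 1 with $C_0=1$ and $\gamma_n=o(\beta)$. ∎
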